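# Damping-Matched Dither Makes a No-Slip Blind Grasp Descend Its Frictionless Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dither is added to the joint torques of robotic hands to weaken friction in the joints. This paper asks what it does to friction at the fingertips. The model has rigid point contacts that never slip, three-joint fingers with viscous joints, and a PID loop that stabilizes a virtual frame. A small dither makes the contacts creep while the PID error remains small. For a collocated PID law and a narrow-band dither matched to the damping of the hand, an exact identity shows that the limiting creep descends the potential energy of the same grasp without friction. Under a rank condition that is generic for three to five fingers, two consequences follow. The hand leaves every compact set of grasps that rely on friction, and a nondegenerate frictionless equilibrium gives an exponentially stable periodic motion if and only if it is an energy minimum. The stabilization includes the contact locations and uses neither contact sensing nor an object model. Conversely, at any given grasp, an unmatched dither that excites the hand causes creep for almost every proportional gain.

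## 1. Introduction

A blind grasping controller cannot measure the object pose, so it regulates a virtual frame computed from the joint angles [1, 2, 3]. That frame has six coordinates, whereas a grasp by $n$ three-joint fingers has $6+2n$. The remaining $2n$ coordinates describe where the fingers sit on the object, and friction is trusted to keep them in place.

Shaw-Cortez, Oetomo, Manzie and Choong [1] regulate the virtual frame with a PID law under a no-slip assumption. They also add a sinusoidal dither to the joint torques, a standard remedy for stiction [4], and remark that averaging then gives a bound on the error. This leaves open what the dither does to the other $2n$ coordinates. If the fingertips never slip, which grasps can a dithered hand keep?

For the matched dither introduced here, and under the assumptions below, the answer is decided by the grasp *without* friction. Each vibration cycle combines rolling with spin about the contact normal, and the net result is a small sliding displacement. On average these displacements yield to the tangential load, however small it is. The effect can carry an object out of the hand. It can also move the fingers to a grasp that needs no friction and hold them there.

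### Related Work

Rolling contact is nonholonomic, so closed motions can relocate the contact points [5, 6, 7]. Planned loops have been used to regulate contacts when the geometry is known [8]. Recent controllers for rolling manipulation and grasp adjustment rely on tactile feedback [9, 10, 11]. The energy criterion for stable frictionless grasps is due to Hanafusa and Asada [12].

Nonholonomic systems have manifolds of equilibria and can have asymmetric stiffness matrices [13]. Slow drift along such a manifold during small oscillations was studied by Tatarinov [14]. Ratcheting without sliding also occurs in granular contact models [15]. The creep of traction drives [16] is different, since it is a departure from the rolling constraint.

Matching the excitation to the damping is an idea borrowed from the fluctuation–dissipation relation [17]. The identity proved below is in the spirit of the spectral formula for dissipation of Harada and Sasa [18]. For kinematic nonholonomic systems, stochastic feedback built from the known control vector fields can stabilize a Gibbs density [19]. Nonholonomic constraints in contact with a heat bath are examined in [20].

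The present setting has inertia, integral action, a deterministic dither, and a constraint that is unknown to the controller. The bracket and averaging calculations in Section 3.2 use standard methods [6, 7, 21]. The contributions, which appear to be new, are the energy identity (Theorem 1), the resulting criteria for losing and keeping a grasp (Theorem 2), and the converse that singles out the matched dither (Theorem 3).

### Notation

The index $i$ labels contacts, and $\mathrm j=\sqrt{-1}$. The conjugate and conjugate transpose of a matrix $H$ are $\bar H$ and $H^*$. Real and imaginary parts are taken entrywise. The Frobenius norm is $\|\cdot\|_F$, and $\langle A,Q\rangle=\operatorname{tr}(A^TQ)$. The matrix of the cross product with $\nu$ is $[\nu]_\times$. Vector fields act on functions by differentiation, with $[Y,Y']=YY'-Y'Y$.

## 2. System Model

### 2.1 Hand-Object System

A hand with $n\ge3$ fingers and joint vector $q\in\mathbb R^{3n}$ holds a rigid convex object. Let $\nu_i$ be the outward unit normal of the object at contact $i$. Let $\xi$ be the object twist, $G$ the grasp map and $J_h$ the hand Jacobian. The slip velocities are
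$$\sigma=(\sigma_1,\dots,\sigma_n)=G^T\xi-J_h\dot q .$$

**Assumption 1.** Each finger has three joints, and $J_h$ is invertible. At each contact both surfaces are smooth and convex, and the sum of their curvature forms is positive definite.

The configurations $z$ in which all fingers touch the object then form a manifold $\mathcal M$ of dimension $6+2n$. Its tangent vectors are the pairs $(\dot q,\xi)$ with $\sigma_i\perp\nu_i$ for all $i$.

**Assumption 2.** The contacts are point contacts that roll and spin without slipping, so that $\sigma=0$. The loads are gravity, with potential $V_g$, viscous joint friction $-\beta\dot q$ with $\beta>0$, and a bounded disturbance torque $w(t)$.

**Remark 1.** The contact model is that of [1]. Joint stiction and torsional friction at the contacts are not modeled. Remark 3 gives conditions under which the no-slip motions found below satisfy Coulomb's law.

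Let $\Omega_i$ be the angular velocity of the object relative to fingertip $i$. Let $L_i$ be the inverse of the sum of the curvature forms on $\nu_i^\perp$, extended by $L_i\nu_i=0$. By Montana's equations [5], a no-slip contact point moves over either surface with velocity
$$X_i\Omega_i,\qquad X_i=L_i[\nu_i]_\times. \tag{1}$$

### 2.2 Problem Formulation

#### Task Frame and Controller

Let $x(q)\in\mathbb R^6$ be a smooth virtual frame, such as that of [1, 2]. Write $J_x=\partial x/\partial q$, and let $e=x-r$ for a constant reference $r$.

**Assumption 3.** The matrix $J_a=J_xJ_h^{-1}G^T$ is invertible.

**Remark 2.** Suppose the frame is built from the centers of spherical fingertips. At zero radius it moves rigidly with the object, so Assumption 3 holds for small radii wherever the frame coordinates are nonsingular.

By Assumption 3 there are unique no-slip vector fields $Y_1,\dots,Y_6$ on $\mathcal M$ with $Y_ae_b=\delta_{ab}$. Every no-slip motion satisfies
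$$\dot z=\sum_a\dot e_aY_a,\qquad \dot q=W\dot e,\qquad W=J_h^{-1}G^TJ_a^{-1},$$
and $J_xW=I$. The Lagrange–d'Alembert equations take the form
$$M(z)\ddot e+N(z,\dot e)=W^T(u-\beta\dot q+w)-YV_g. \tag{2}$$
Here $M$ is symmetric positive definite, $N$ is quadratic in $\dot e$, and $YV_g$ is the vector with entries $Y_aV_g$. The control law is
$$u=-B(q)(K_pe+K_d\dot e+\mu)+u_0(q)+\varepsilon d(q,t),\qquad \dot\mu=K_ie. \tag{3}$$
The gains are symmetric positive definite, $B$ and $u_0$ are smooth, and $\varepsilon d$ is the dither. The blind controller of [1] has this form, with $B$ built from the pseudoinverse of an approximate grasp map.

**Assumption 4.** The matrix $\Gamma=W^TB$ is invertible.

The controller is called *collocated* if
$$B=J_x^T,\qquad u_0=-\nabla U(q)$$
for some function $U$. This is the structure used in [2], and it gives $\Gamma=I$. With exact finger kinematics, the squeezing term of [1] has this form, with
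$$U=\frac{k_f}{2}\sum_i\|p_{t_i}-p_a\|^2. \tag{4}$$
Here $p_{t_i}$ is a point fixed in fingertip $i$, and $p_a$ is the centroid of these points.

Assumptions 1–4 are in force throughout, and $\mathcal M$ is restricted to the open set where they hold.

#### Objective

A *grasp* is a point $y$ of the $2n$-dimensional manifold $\mathcal E=\{e=0\}$. When $\varepsilon=0$ and $w=0$, every grasp is an equilibrium, with integrator state
$$\mu_*(y)=\Gamma^{-1}(W^Tu_0-YV_g).$$
In particular, no grasp is asymptotically stable in the full state. A motion *starts at rest* if it starts at one of these equilibria.

Define the stiffness matrix at $y$ by
$$S_{ab}=Y_b\big(YV_g+\Gamma\mu-W^Tu_0\big)_a,$$
with $\mu$ held constant at $\mu_*(y)$. It does not depend on the gains. The linearized error dynamics have the dynamic stiffness
$$Z(s)=Ms^2+\beta W^TWs+S+\Gamma(K_ds+K_p+K_i/s). \tag{5}$$
A grasp is *PID-stable* if all 18 roots of $\det(sZ(s))$ have negative real part. Section 3.4 gives gains with this property.

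**Problem 1.** Determine which PID-stable grasps persist for all time under a small dither.

## 3. Proposed Solution

### 3.1 Proposed Dither

Fix $\omega>0$ and a positive integer $\ell$. A narrow-band dither is a finite sum
$$d(q,t)=\sum_{k\ge1}\operatorname{Re}\big(\alpha_k(q)\exp(\mathrm j\omega_kt)\big),\qquad \omega_k=\omega\Big(1+\frac{k-1}{\ell}\Big), \tag{6}$$
with smooth amplitudes $\alpha_k\in\mathbb C^{3n}$. It has period $T=2\pi\ell/\omega$ and covariance $\Sigma=\sum_k\alpha_k\alpha_k^*$. The dither of [1] is a single tone, and its constant offset can be included in $u_0$.

For a collocated controller with $K_d\ge K_i/\omega^2$, the joint-space damping at frequency $\omega$ is
$$D_q=\beta I+J_x^T(K_d-K_i/\omega^2)J_x>0. \tag{7}$$
The *matched dither* takes the $\alpha_k$ to be the columns of $D_q^{1/2}$, so that $\Sigma=D_q$. It uses no information about the object or the contacts.

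### 3.2 Creep Analysis

Since $Y_ae_b$ is constant, the brackets $[Y_a,Y_b]$ are tangent to $\mathcal E$. For a real skew $6\times6$ matrix $Q$, define
$$\mathcal C_y(Q)=\tfrac12\sum_{a,b}Q_{ab}[Y_a,Y_b](y)\in T_y\mathcal E .$$
A grasp is called *regular* if $\mathcal C_y$ is onto.

By Assumption 3, the map $\sigma:T_y\mathcal E\to\bigoplus_i\nu_i^\perp$ is injective, and hence an isomorphism. A displacement along $\mathcal E$ is therefore a sliding displacement. The first lemma computes it for a bracket.

**Lemma 1.** For no-slip vector fields $Y,Y'$,
$$\sigma_i([Y,Y'])=\nu_i\times L_i\big(\Omega_i(Y)\times\Omega_i(Y')\big). \tag{8}$$

*Proof.* Drop the index $i$ and work in the fingertip frame. Let $h$ be the homogeneous pose matrix of the object, let $\zeta=\mathrm dh\,h^{-1}$, and let $c$ be the contact point in homogeneous coordinates. Then $\sigma=\zeta c$.

The matrix $\mathrm d\zeta(Y,Y')$ is the commutator of $\zeta(Y)$ and $\zeta(Y')$, and both of these annihilate $c$. With $\Omega=\Omega(Y)$ and $\Omega'=\Omega(Y')$, equation (1) gives
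$$\sigma([Y,Y'])=-\mathrm d\sigma(Y,Y')=X\Omega\times\Omega'+\Omega\times X\Omega'=\big((\operatorname{tr}X)I-X^T\big)(\Omega\times\Omega').$$
Since $L$ is symmetric, $\operatorname{tr}X=0$ and $-X^T=[\nu]_\times L$. ∎

Let $\mathcal T_i$ be the span of the three joint twists of finger $i$, and let $\mathcal P_i$ be its annihilator. These three-dimensional spaces depend only on $q$.

**Lemma 2.** The map $\mathcal C_y$ is never zero. If the spaces of two-forms $\bigwedge^2\mathcal P_i$ are linearly independent, then the grasp is regular, whatever the object. For $n\le5$, this holds for almost every arrangement of revolute joint axes.

*Proof.* On no-slip velocities, $\Omega_i$ is a linear function of $\xi$ with kernel $\mathcal T_i$. It is therefore onto $\mathbb R^3$, and the three components of $\Omega_i(\cdot)\times\Omega_i(\cdot)$ form a basis of $\bigwedge^2\mathcal P_i$. The map $v\mapsto\nu_i\times L_iv$ is onto $\nu_i^\perp$. The first two claims now follow from (8).

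It suffices to prove the last claim for $n=5$. Since $\dim\bigwedge^2\mathbb R^6=15$, independence then means that no nonzero skew form vanishes on all five spaces $\mathcal P_i$. Use coordinates $(v_1,v_2)\in\mathbb R^3\times\mathbb R^3$, and take the five spaces
$$v_2=0,\quad v_1=0,\quad v_2=v_1,\quad v_2=\operatorname{diag}(2,3,4)v_1,\quad v_2=P_cv_1,$$
where $P_c$ is a cyclic permutation matrix. A skew form vanishing on the first two is $v_1^TKv_2'-v_1'^TKv_2$ for some matrix $K$. The third forces $K$ to be symmetric, and the fourth then forces it to be diagonal. The fifth makes $KP_c$ symmetric, so $K=0$.

Dependence is thus a proper algebraic condition on the five spaces. Every three-space of twists on which the pitch form is nondegenerate and indefinite is spanned by three revolute axes, and these spaces form an open set. Dependence is therefore also a proper algebraic condition on the axes. ∎

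At a PID-stable grasp, put $H=Z(\mathrm j\omega)^{-1}$ and define the *creep field*
$$F_\Sigma(y)=\frac\omega2\,\mathcal C_y\big(\operatorname{Im}(HW^T\Sigma WH^*)\big). \tag{9}$$
Let $F^\ell$ be the sum over $k$ of (9) with $(\omega,\Sigma)$ replaced by $(\omega_k,\alpha_k\alpha_k^*)$. On compact sets of PID-stable grasps, $F^\ell=F_\Sigma+O(1/\ell)$ in $C^1$. For a single tone, $F^\ell=F_\Sigma$.

Near $\mathcal E$, give the coordinates $(y,e)$ to the point reached from $y\in\mathcal E$ by the unit-time flow of $\sum_ae_aY_a$, with the coefficients held constant.

**Lemma 3.** Fix the dither (6), a compact set $\mathcal K$ of PID-stable grasps, and a smooth function $\phi$ on $\mathcal E$. Let $\|w\|\le\kappa\varepsilon$ with $\kappa\le1$, and let the motion start at rest in $\mathcal K$. For small $\varepsilon$, and for as long as $y$ stays in $\mathcal K$, the quantities $e$, $\dot e$ and $\mu-\mu_*(y)$ are $O(\varepsilon)$, and
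$$\phi(y(t_2))-\phi(y(t_1))=\varepsilon^2\int_{t_1}^{t_2}\Big(\mathrm d\phi(F^\ell)(y(t))+O(\varepsilon+\kappa)\Big)dt+O(\varepsilon^2). \tag{10}$$
The constants do not depend on $t_1$, $t_2$ or the initial grasp.

*Proof.* In the chosen coordinates, $Y_a=\partial_{e_a}+\Theta_a(y,e)$, where $\Theta_a$ is tangent to the $y$-factor and $\sum_ae_a\Theta_a=0$. Differentiating this identity at $e=0$ gives $\Theta_a=0$ and $\partial_a\Theta_b=-\partial_b\Theta_a$ there. Hence $[Y_a,Y_b]=2\partial_a\Theta_b$ on $\mathcal E$, and
$$\dot y=\tfrac12\sum_{a,b}e_a\dot e_b[Y_a,Y_b](y)+O(\|e\|^2\|\dot e\|). \tag{11}$$

Set $p=(e,\dot e,\mu-\mu_*(y))/\varepsilon$. For bounded $p$, equations (2), (3) and (11) become
$$\dot p=\mathcal A(y)p+\mathcal B(y)\big(d(q(y),t)+w/\varepsilon\big)+O(\varepsilon),\qquad \dot y=\varepsilon^2\big(\mathcal Q(y,p)+O(\varepsilon)\big). \tag{12}$$
Here $\mathcal A(y)$ is Hurwitz, and $\mathcal Q$ is the quadratic term of (11). When $w=0$, the right-hand sides are smooth in all variables, including at $\varepsilon=0$.

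Let $p_*(y,t)$ be the periodic solution of the linear equation obtained by freezing $y$ and dropping $w$ and the remainder. Then $\rho=p-p_*$ satisfies $\dot\rho=\mathcal A(y)\rho+O(\varepsilon+\kappa)$.

Let $P(y)$ solve $\mathcal A^TP+P\mathcal A=-I$. Since $\dot P=O(\varepsilon^2)$, the Lyapunov function $\rho^TP\rho$ gives
$$\|\rho(t)\|\le C\big(\exp(-ct)+\kappa\big)+O(\varepsilon). \tag{13}$$
For small $\varepsilon$, only the last term depends on the assumed bound on $p$. A sufficiently large bound is therefore never reached, which justifies that assumption.

A tone $e=\operatorname{Re}(v\exp(\mathrm j\omega t))$ gives $e\dot e^T$ the mean value $\frac\omega2\operatorname{Im}(vv^*)$. Products of distinct tones have mean zero. The mean of $\mathcal Q(y,p_*(y,t))$ is therefore $F^\ell(y)$, and
$$\mathrm d\phi\big(\mathcal Q(y,p_*)-F^\ell\big)=\partial_t\chi(y,t)$$
for a smooth $T$-periodic function $\chi$. Along the motion, $\partial_t\chi=\dot\chi+O(\varepsilon^2)$. Integrating $\frac{d}{dt}\phi(y)$ and using (12) and (13) gives (10). ∎

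Apply (10) to the coordinates of an embedding of $\mathcal E$ and use Gronwall's inequality. This shows that $y$ follows $\dot y=\varepsilon^2F^\ell(y)$ with error $O(\varepsilon+\kappa)$ over times of order $\varepsilon^{-2}$, provided the averaged solution stays in the interior of $\mathcal K$.

**Remark 3.** Let $f_i(y)$ be the static force that finger $i$ exerts on the object at the grasp $y$. Contact forces are smooth functions of the state and the torques, so the actual forces equal $f_i(y(t))+O(\varepsilon)$. If the static forces lie strictly inside the friction cones on $\mathcal K$, then so do the actual forces for small $\varepsilon$. The creep then occurs without any slip.

### 3.3 Stability Analysis

In this section the controller is collocated and the dither is matched. Write $F_0$ for its creep field (9), and let
$$V=V_g+U.$$
Let $f^\tau(y)$ collect the tangential parts of the static contact forces. A grasp with $f^\tau=0$ is a *frictionless equilibrium*. Define
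$$A=\tfrac12(S-S^T),\qquad D=W^TD_qW>0.$$
By (5) and (7), the matrix $Z=Z(\mathrm j\omega)$ satisfies
$$Z-Z^T=2A,\qquad \operatorname{Im}Z=\omega D. \tag{14}$$

**Lemma 4.** On $T_y\mathcal E$, and for every real skew matrix $Q$,
$$\mathrm dV=\sum_if_i\cdot\sigma_i,\qquad \mathrm dV(\mathcal C_y(Q))=-\langle A,Q\rangle. \tag{15}$$
The critical points of $V|_{\mathcal E}$ are therefore the frictionless equilibria. At a regular grasp, $A=0$ if and only if $f^\tau=0$.

*Proof.* At rest, the principle of virtual work gives $\sum_if_i\cdot\sigma_i=\mathrm dV_g-u\cdot\mathrm dq$. Here $u=-J_x^T\mu_*-\nabla U$, and $J_x\,\mathrm dq=0$ on $T_y\mathcal E$. This proves the first identity.

For a collocated controller $S_{ab}=Y_bY_aV$. Hence $A_{ab}=-\frac12[Y_a,Y_b]V$, which proves the second. The remaining claims hold because $\sigma$ is an isomorphism on $T_y\mathcal E$, and $\mathcal C_y$ is onto at a regular grasp. ∎

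Thus $V|_{\mathcal E}$ is the energy that governs a frictionless grasp whose virtual frame is held at the reference. The next theorem shows that it also governs the creep. The matrix $A$ need not be small.

**Theorem 1.** For a collocated controller with the matched dither, let $R=-\operatorname{Im}H/\omega$. At every PID-stable grasp,
$$F_0=\omega^2\,\mathcal C_y(RAR^T), \tag{16}$$
$$\mathrm dV(F_0)=-\omega^2\,\big\|D^{1/2}HAH^TD^{1/2}\big\|_F^2. \tag{17}$$
On each compact set of regular, PID-stable grasps there is a constant $c>0$ such that
$$\mathrm dV(F_0)\le-c\,\|f^\tau\|^2. \tag{18}$$

*Proof.* By (14), $H-\bar H=H(\bar Z-Z)\bar H=-2\mathrm j\omega HD\bar H$. Since $R$ is real, it follows that
$$R=HD\bar H=\bar HDH. \tag{19}$$
The difference $H^T-H$ can be factored in two ways. By (14),
$$E:=\tfrac12(H^T-H)=HAH^T=H^TAH. \tag{20}$$
Conjugating (20) gives $H^*=\bar H+2\bar HAH^*$. With (19), this yields
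$$HDH^*=R+2RAH^*.$$
Since $\operatorname{Im}H^*=\omega R^T$, it follows that $\operatorname{Im}(HDH^*)=2\omega RAR^T$. Substitution in (9) proves (16).

By (15), $\mathrm dV(F_0)=-\omega^2\operatorname{tr}(A^TRAR^T)$. Insert $R=\bar HDH$ and $R^T=H^TDH^*$, and use both factorizations in (20):
$$\operatorname{tr}(A^TRAR^T)=\operatorname{tr}\big((H^*A^T\bar H)\,D\,(HAH^T)\,D\big)=\operatorname{tr}(E^*DED).$$
This proves (17).

On a compact set of regular grasps, (15) bounds $\|A\|_F$ below by a positive multiple of $\|f^\tau\|$. Since $H$ and $D$ are invertible and continuous, (18) follows. ∎

The identity has the following consequences for the full nonlinear closed loop. Distances on $\mathcal E$ are measured in any fixed Riemannian metric.

**Theorem 2.** Consider a collocated controller with the matched dither, and let $\|w\|\le\kappa\varepsilon$. Fix $\delta>0$ and a compact set $\mathcal K$ of regular, PID-stable grasps. Each statement below holds for all sufficiently large $\ell$ and, given $\ell$, for all sufficiently small $\varepsilon>0$ and $\kappa\ge0$.

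1. For as long as a motion starting at rest stays in $\mathcal K$,
$$\int_0^t\|f^\tau(y(s))\|^2\,ds\le C\varepsilon^{-2}+\delta t,$$
where $C$ is independent of $\delta,\ell,\varepsilon,\kappa$. In particular, if $\|f^\tau\|^2\ge2\delta$ on $\mathcal K$, then no such motion stays in $\mathcal K$ beyond time $C/(\delta\varepsilon^2)$.

2. Fix a frictionless equilibrium $y_*\in\mathcal K$ at which the Hessian of $V|_{\mathcal E}$ is nonsingular. For $w=0$, there is a $T$-periodic motion with $y$ within $\delta$ of $y_*$. It is exponentially stable in the full state if $y_*$ is a local minimum, and unstable otherwise.

3. Suppose $\mathcal K$ is a connected component of $\{y\in\mathcal E:V(y)\le v\}$. Suppose its only critical point is a nondegenerate minimum $y_*$ with $V(y_*)<v-\delta$. Then every motion starting at rest in $\mathcal K\cap\{V\le v-\delta\}$ stays in $\mathcal K$ forever. After a time $O(\varepsilon^{-2})$ it stays within $\delta$ of $y_*$. If $w=0$, it converges exponentially to the periodic motion of part 2.

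*Proof.* **Part 1.** Apply (10) with $\phi=V$. By (18), the integrand is at most $-c\|f^\tau\|^2+c\delta$ when $\ell$ is large and $\varepsilon,\kappa$ are small. The last term of (10) is at most $1$ for small $\varepsilon$. The claim follows with $C=(1+\max_{\mathcal K}V-\min_{\mathcal K}V)/c$.

**Part 2.** In local coordinates on $\mathcal E$, equation (15) reads $A=-\mathcal C_y^T\nabla V$. Hence (16) becomes
$$F_0=-\Lambda(y)\nabla V,\qquad \Lambda(y)=\omega^2\,\mathcal C_y\circ(Q\mapsto RQR^T)\circ\mathcal C_y^T .$$
At $y_*$ one has $A=0$, so $H=H^T$ and $R=HDH^*$ is symmetric positive definite. By regularity, so is $\Lambda(y_*)$.

The Jacobian $\partial F_0(y_*)=-\Lambda(y_*)\nabla^2V(y_*)$ therefore has real nonzero eigenvalues. They are all negative exactly when $y_*$ is a minimum. For large $\ell$, the field $F^\ell$ has a zero $y_\ell=y_*+O(1/\ell)$, whose Jacobian has the same number of eigenvalues in each open half-plane.

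By (12), the time-$T$ map for $w=0$ has the form
$$(y,\rho)\mapsto\big(y+\varepsilon^2\Psi_1,\ \exp(T\mathcal A(y))\rho+\varepsilon\Psi_2\big).$$
The functions $\Psi_1,\Psi_2$ are smooth in $(y,\rho,\varepsilon)$, and $\Psi_1(y,0,0)=TF^\ell(y)$. Apply the implicit function theorem to
$$\Psi_1=0,\qquad (\exp(T\mathcal A)-I)\rho+\varepsilon\Psi_2=0.$$
At $(y_\ell,0,0)$, the Jacobian of these equations is block triangular with invertible diagonal blocks. This gives a fixed point $(y_\ell,0)+O(\varepsilon)$, and hence the periodic motion.

Wherever $\rho=O(\varepsilon)$, the Jacobian of the time-$T$ map is
$$\begin{bmatrix}I+\varepsilon^2T\,\partial F^\ell(y)+O(\varepsilon^3)&O(\varepsilon^2)\\ O(\varepsilon)&\exp(T\mathcal A(y))+O(\varepsilon)\end{bmatrix}. \tag{21}$$
At the fixed point, 18 eigenvalues approach those of $\exp(T\mathcal A(y_\ell))$, which lie inside the unit circle.

For the others, substitute $1+\varepsilon^2\lambda$ in the characteristic determinant and divide the first block row by $\varepsilon^2$. As $\varepsilon\to0$, the result converges locally uniformly in $\lambda$ to
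$$\det\big(T\,\partial F^\ell(y_\ell)-\lambda I\big)\det\big(\exp(T\mathcal A(y_\ell))-I\big).$$
The remaining $2n$ multipliers are thus $1+\varepsilon^2(T\lambda_k+o(1))$, where the $\lambda_k$ are the eigenvalues of $\partial F^\ell(y_\ell)$. This proves both stability claims.

**Part 3.** Choose Lyapunov inner products for the Hurwitz matrices $\partial F_0(y_*)$ and $\mathcal A(y_*)$. Choose a closed coordinate ball $\mathcal N\subset\mathcal K$, centered at $y_*$ and within $\delta$ of it, on which both strict Lyapunov inequalities persist. For large $\ell$, the first inequality also holds for $\partial F^\ell$ on $\mathcal N$.

The point $y_*$ is the unique minimizer of $V$ on $\mathcal K$. Hence there is $\eta>0$ with $V(y_*)+\eta\le v-\delta$ and
$$\mathcal K\cap\{V\le V(y_*)+2\eta\}\subset\mathcal N.$$
On $\mathcal K\cap\{V\ge V(y_*)+\eta\}$, the force $f^\tau$ is bounded away from zero. On any time interval spent in that set, (10) and (18) therefore give
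$$V(y(t_2))\le V(y(t_1))-c_1\varepsilon^2(t_2-t_1)+C_1\varepsilon^2$$
with $c_1>0$. Thus $V$ never exceeds $v-\delta+C_1\varepsilon^2<v$, and the motion stays in $\mathcal K$. It reaches $\{V\le V(y_*)+\eta\}$ in time $O(\varepsilon^{-2})$, and afterwards it stays in $\mathcal N$.

Now let $w=0$. By (13), the motion eventually stays in a convex set $\mathcal N\times\{\|\rho\|\le C_2\varepsilon\}$ that contains the fixed point. In the chosen norms on this set, the diagonal blocks of (21) have norms at most $1-c_2\varepsilon^2$ and $\theta$, where $c_2>0$ and $\theta<1$. The upper right block has norm at most $C_3\varepsilon^2$.

Choose $C_4>C_3/(1-\theta)$. For small $\varepsilon$, the matrix (21) is then a uniform contraction in the norm $\|\Delta y\|+C_4\varepsilon^2\|\Delta\rho\|$. Exponential convergence follows. ∎

**Remark 4.** Since $\dot y=O(\varepsilon^2)$, the exit time in part 1 from a fixed interior point has exactly the order $\varepsilon^{-2}$. The friction coefficient does not enter it. The PID error remains $O(\varepsilon)$ until the exit, as anticipated in [1], so a small error does not certify that the grasp is being kept.

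### 3.4 Gain Tuning

For a collocated controller, choose $0<\omega_0\le\omega$ and
$$K_d=kI,\qquad K_p=2k\omega_0I,\qquad K_i=k\omega_0^2I. \tag{22}$$
As $k\to\infty$, the matrix $sZ(s)/k$ tends to $(s+\omega_0)^2I$, so twelve roots tend to $-\omega_0$. With $s=k\lambda$, the matrix $sZ(s)/k^3$ tends to $\lambda^2(M\lambda+I)$. The other six roots are therefore asymptotic to the eigenvalues of $-kM^{-1}$. Hence a sufficiently large $k$ makes every grasp in a given compact set PID-stable.

The choice $\omega_0=\omega$ gives $D_q=\beta I$. The matched dither is then an open-loop signal with one sinusoid per joint, equal amplitudes and slightly different frequencies.

### 3.5 Extension to Other Dithers and Controllers

The next theorem shows that creep is not peculiar to the matched dither. Part 1 includes the controller and dither of [1]. "Almost every" refers to Lebesgue measure on symmetric matrices.

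**Theorem 3.** Fix a grasp $y$, a frequency $\omega$, the gain $K_i$, and a covariance $\Sigma$ with $W^T\Sigma W\ne0$.

1. For any controller (3), $F_\Sigma(y)\ne0$ for almost every pair $(K_p,K_d)$.
2. For a collocated controller, also fix $K_d\ge K_i/\omega^2$. If $A=0$ and $W^T\Sigma W$ is a positive multiple of $D$, then $F_\Sigma(y)=0$ for every $K_p$ that makes $y$ PID-stable. In every other case, $F_\Sigma(y)\ne0$ for almost every $K_p$.

*Proof.* Write $\tilde Z=\Gamma^{-1}Z(\mathrm j\omega)=K_p+\mathrm j\omega K_d+Z_0$, where $Z_0$ is independent of $K_p$ and $K_d$. Put $\Pi=\Gamma^{-1}W^T\Sigma W\Gamma^{-T}\ne0$. By Lemma 2, some component of $F_\Sigma(y)$ has the form
$$\big\langle A_0,\operatorname{Im}\big(\tilde Z^{-1}\Pi(\tilde Z^{-1})^*\big)\big\rangle \tag{23}$$
with $A_0$ real, skew and nonzero. This is a rational function of the gains. It is therefore either nonzero almost everywhere, or zero for all symmetric gains at which it is defined.

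Suppose (23) vanishes identically in $K_p$ for a given $K_d$. Let $O$ be a real $6\times2$ matrix with orthonormal columns and $O^TA_0O\ne0$. Such matrices are dense among those with orthonormal columns. With $\mathsf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, write
$$O^T\tilde ZO=Z_1+\mathrm jZ_2,\qquad Z_1=Z_s+\gamma\mathsf J,\qquad O^T\Pi O=\Pi_1+\mathrm j\varrho\mathsf J.$$
The matrices $Z_1,Z_2$ are real, and $Z_s,\Pi_1$ are real symmetric. Varying $K_p$ changes $Z_s$ arbitrarily and leaves $\gamma,Z_2,\Pi_1,\varrho$ fixed.

Add $\lambda(I-OO^T)$ to $K_p$ and let $\lambda\to\infty$. Whenever $Z_1+\mathrm jZ_2$ is invertible,
$$\tilde Z^{-1}\to O(Z_1+\mathrm jZ_2)^{-1}O^T .$$
Let a hat denote the adjugate, which is linear on $2\times2$ matrices. Every real skew $2\times2$ matrix is a multiple of $\mathsf J$. After clearing denominators, the vanishing of (23) therefore gives
$$\varrho(\det Z_1+\det Z_2)\mathsf J+\hat Z_2\Pi_1\hat Z_1^T-\hat Z_1\Pi_1\hat Z_2^T=0 .$$
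This is a polynomial identity in $Z_s$. Its quadratic part gives $\varrho=0$. Its linear part says that the product of $\hat Z_2\Pi_1$ with any symmetric matrix is symmetric, so $\hat Z_2\Pi_1$ is scalar. Together with the constant part, this gives
$$\varrho=0,\qquad \hat Z_2\Pi_1=c_OI,\qquad c_O\gamma=0. \tag{24}$$

For part 1, suppose (23) vanishes identically in both gains. Varying $K_d$ adds an arbitrary symmetric matrix to $Z_2$, so (24) forces $\Pi_1=0$. Then $O^T\Pi O=0$ for a dense set of $O$, which contradicts $\Pi\ne0$.

For part 2, $Z_2=\omega O^TDO$ is positive definite and $\gamma\mathsf J=O^TAO$. By (24), $O^T\Pi O$ is a real multiple of $O^TDO$. By continuity this holds on every plane. Hence $\Pi$ is real, and the ratio $v^T\Pi v/v^TDv$ is the same for all real $v\ne0$. It follows that $\Pi=cD$ with $c>0$. The last equation of (24) then gives $A=0$.

Conversely, if $\Pi=cD$ and $A=0$, then $F_\Sigma(y)=cF_0(y)=0$ by (16). ∎

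**Remark 5.** At a regular grasp, the exceptional case of part 2 is precisely a frictionless equilibrium under a dither that is matched, up to scale, on the no-slip velocities. If instead $F^\ell(y)\ne0$ at a PID-stable grasp, then (10) shows that for $w=0$ and small $\varepsilon$ the motion leaves a neighborhood of $y$ that is independent of $\varepsilon$. The exceptional gains depend on $y$, so an unmatched creep field may still vanish at other grasps.

## 4. Results

Two analytical examples illustrate the two outcomes. Both use the collocated controller, the squeeze (4), the gains (22) and the matched dither. The fingertips are spheres of radius $r_f$ centered at $p_{t_i}$.

### 4.1 Loss of a Cylinder

Three identical fingers hold a uniform vertical cylinder of radius $r_o$ and weight $m_og$. The hand has the rotation and reflection symmetries of an equilateral triangle. Each finger has two pitch axes normal to its radial plane, and a vertical yaw axis in that plane. Let $b\ne0$ be the signed radial distance from the yaw axis to the contact.

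To preserve the symmetry, the virtual orientation is taken to be the least-squares fit of an equilateral triangle to the fingertip centers, expressed as a rotation vector. By symmetry, $F_0$ is then a vertical translation of the cylinder with $q$ fixed.

Let $\omega_o$ be the angular velocity of the cylinder, and let $v$ be the velocity of its axis at the height of the contacts. Put $\theta_i=\hat z\times\nu_i$. The radial and vertical components of $\Omega_i$ are
$$\omega_o\cdot\nu_i,\qquad \omega_{o,z}-(v\cdot\theta_i+r_o\omega_{o,z})/b .$$
Each tangential force is $m_og\hat z/3$. Also, $L_i\theta_i=L\theta_i$ with $L=r_fr_o/(r_f+r_o)$. Summing (8) and (15) over the fingers gives, as a bilinear form,
$$A=\frac{m_ogL}{4b}\,\big(v_y\wedge\omega_{o,x}-v_x\wedge\omega_{o,y}\big).$$

In these velocity coordinates, symmetry splits $Z$ into two scalar blocks and two equal $2\times2$ blocks $Z_b$. The latter act on $(v_y,\omega_{o,x})$ and $(v_x,-\omega_{o,y})$. Let $D_b=\operatorname{Im}Z_b/\omega$.

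Expression (17) is unchanged by a real change of velocity basis, and $K\mathsf JK^T=(\det K)\mathsf J$ for every $2\times2$ matrix $K$. Dividing the rate of energy loss by the weight gives the averaged sinking speed
$$\varepsilon^2\,\frac{m_og\,\omega^2L^2}{4b^2}\,\frac{\det D_b}{|\det Z_b|^2}>0. \tag{25}$$
By Lemma 3, for $w=0$, large $\ell$ and small $\varepsilon$, the cylinder descends through any compact PID-stable range of heights. The contacts can thus approach its upper rim while the joints hardly move. Increasing $k_f$ places the contact forces arbitrarily deep inside the friction cones, but it does not make (25) vanish.

If the fingers only translate, the terms in $1/b$ disappear and $A=0$, although friction still carries the weight. Regularity therefore cannot be omitted from (18).

### 4.2 Self-Centering on a Tetrahedron

Four fingers touch the four faces of a tetrahedron in the absence of gravity, with the virtual frame of [1]. Suppose the position Jacobians of the fingertip centers are invertible.

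In the object frame, each center lies on the plane of its face, displaced outward by $r_f$. The four center positions are local coordinates on $\mathcal E$, because the condition $e=0$ then determines the object pose and hence $q$.

In these coordinates $V=U$ is a convex quadratic. A null direction of its Hessian would be a common translation parallel to all four faces, so the Hessian is positive definite. At the minimum, $p_a$ minimizes the sum of squared distances to the four displaced planes. It is thus the symmedian point of the enlarged tetrahedron, and the centers are its projections on those planes. The contact forces there are normal and compressive.

Suppose that this grasp is reachable, regular and PID-stable, with contacts interior to the faces. For an equilateral tetrahedron the contacts are the face centers, and Lemma 2 gives regularity for almost every arrangement of joint axes.

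Theorem 2 then applies to the small sublevel sets around this grasp. From any rest state inside such a set, a suitable dither brings the fingers to within any prescribed distance of the minimizer and keeps them there. It does so even under a sufficiently small persistent disturbance, and the controller knows nothing about the tetrahedron.

## 5. Conclusion

In the rigid point-contact model, the absence of slip does not keep the contacts of a dithered grasp in place. With a collocated PID law and a small damping-matched dither, regular PID-stable grasps descend the frictionless potential energy. Compact sets of such grasps that rely on friction are left in a time of order $\varepsilon^{-2}$, while nondegenerate energy minima give exponentially stable periodic motions. For the pseudoinverse controller of [1], creep at a given grasp is proved for almost all gains, but no energy law is claimed. The results are asymptotic and have not been tested on hardware. Joint stiction, torsional contact friction and redundant fingers remain to be treated.
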